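# The Query Complexity of Measuring Degrees of Separation in Bounded-Degree Expanders

Claude

*Autonomous unpublished manuscript*

The distance distribution of an online social network (OSN) can be estimated by sampling node pairs, but without the graph topology every sampled distance must be paid for in queries. We determine the exponent of this cost for expanders of large constant degree. On an $n$-node graph with maximum degree $d$ and vertex expansion $d^\beta$, where $0<\beta<1$, pair sampling estimates the distance distribution and the average distance to additive error $\epsilon$ with $O(n^{1/(1+\beta)}/\epsilon^2)$ expected queries. Our main result is a matching lower bound. For every $\eta>0$ and every sufficiently large constant $d$, any method needs $n^{1/(1+\beta)-\eta}$ queries, for infinitely many $n$, even to approximate the average distance within a small constant relative error. We also consider $d$-regular graphs whose nontrivial eigenvalues are at most $d^\alpha$ in absolute value, where $1/2<\alpha<1$. There, in the same sense, the optimal exponent for finding a shortest path between a random pair is $1/(3-2\alpha)$.

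Additional Key Words and Phrases: Graph sampling, distance distribution, expanders, query complexity

## 1. INTRODUCTION

Large OSNs are usually measured through an interface that returns the friends of one user at a time. Wang et al. [2014] developed estimators for properties of node pairs in this setting, based on uniform vertex sampling (UVS) and random walks (RWs). Distances are one of their two motivating applications, and they lead to two tasks.

- *Measuring separation.* Estimate the distance distribution, the average distance, or the effective diameter.
- *Connecting a sampled pair.* Find a shortest path between two random nodes.

Their analysis counts sampled pairs. This leaves open what a distance measurement really costs, since evaluating one pair may require a search of the whole graph. It also leaves open whether one should evaluate pairs at all. An estimator might infer the average distance more cheaply from the growth of neighborhoods or from collisions between RWs.

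Some assumption is necessary, because a few edges between two otherwise distant halves of a graph can change its average distance. The natural assumption is expansion, on which RW sampling already relies. On random graphs, bidirectional search connects two nodes with about $\sqrt n$ queries. For $d$-regular graphs with nontrivial eigenvalues at most $d^\alpha$, Alon et al. [2024] obtain about $n^{1/(4-4\alpha)}$ queries when $d$ is large. This is sublinear only for $\alpha<3/4$, and their lower bounds are of order $\sqrt n$.

We show that $\sqrt n$ is not the right answer, and we identify the correct exponents. Our results are the following.

1) On graphs with maximum degree $d$ and vertex expansion $d^\beta$, bidirectional search connects a random pair with $O(n^{1/(1+\beta)})$ expected queries. Pair sampling therefore measures separation at sublinear cost on every family of bounded-degree expanders.

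2) For large constant $d$, no estimator improves this exponent by more than an arbitrarily small amount. This holds even if it only has to return the average distance within a factor $1+\delta$, for a small constant $\delta$. This is our main theorem.

3) Under the eigenvalue bound $d^\alpha$, with $1/2<\alpha<1$ and $d$ large, the optimal exponent for connecting a random pair is $1/(3-2\alpha)$. For the average distance under this spectral assumption our bounds do not meet: when $\alpha>2/3$, we place the exponent between $\alpha/(2-\alpha)$ and $1/(3-2\alpha)$.

The difficulty in the main theorem is that a statistic is harder to hide than a single distance. Changing most distances takes many shortcut edges, and in our graphs an estimator can afford to find polynomially many of them. We therefore put shortcuts in both of the graphs to be distinguished. What remains hidden is whether they duplicate one another.

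Section 2 gives the model, and Section 3 analyzes pair sampling. Sections 4 and 5 state the lower bounds, and Section 6 draws consequences. Earlier work is discussed in Section 7 and open questions in Section 8. The Appendix contains the proofs.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a simple connected undirected graph with $V=\{1,\dots,n\}$. Write $B_t(u)$ for the set of nodes within distance $t$ of $u$, and $N[A]$ for a set $A$ together with its neighbors. As in [Wang et al. 2014], let $\mathbf S$ be the set of ordered pairs of distinct nodes. Let $\omega_j$ be the fraction of pairs in $\mathbf S$ at distance $j$. The *average distance* is the mean of the distribution $\boldsymbol\omega=(\omega_1,\omega_2,\dots)$, and the *effective diameter* is its 90th percentile.

A *query* to a node returns its neighbor list. Algorithms are randomized and know $n$ and the parameters of the graph class. Our lower bounds allow any node to be queried, and they hold on regular graphs. They therefore cover UVS, uniform edge sampling, adjacency tests and RWs. They apply to the expected number of queries of algorithms that succeed with probability at least $2/3$.

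Define the *odds* of a set by $o(A)=|A|/(n-|A|)$, with $o(V)=\infty$. We use two notions of expansion.

- **Vertex expansion.** For $h>1$, $G$ is an *$h$-expander* if $o(N[A])\ge h\,o(A)$ for every $A\subseteq V$. Thus small sets grow by a factor of essentially $h$ or more in each hop. Adding edges preserves this property.
- **Spectral expansion.** $G$ is an *$(n,d,\lambda)$-graph* if it is $d$-regular and all its adjacency eigenvalues but the largest have absolute value at most $\lambda$.

By Tanner's bound [Tanner 1984], every $(n,d,\lambda)$-graph is a $(d/\lambda)^2$-expander. Indeed, no edge joins $A$ to $F=V\setminus N[A]$, so the expander mixing lemma gives $(d/\lambda)^2|A||F|\le(n-|A|)(n-|F|)$. In particular, an $(n,d,d^\alpha)$-graph is a $d^\beta$-expander with $\beta=2(1-\alpha)$.

For a constant $c>1$, the problem $\mathrm{Gap}_c$ supplies a number $R$ and asks which of two cases holds:

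- **near:** every pair is at distance at most $R$;
- **far:** at most a $1/\log n$ fraction of the pairs are at distance at most $cR$.

For large $n$, an estimate of the average distance or the effective diameter within any fixed factor smaller than $\sqrt c$ solves $\mathrm{Gap}_c$. So does an estimate of $\boldsymbol\omega$ with total variation error $1/3$.

Throughout, $d\ge3$ and all exponents are fixed while $n$ grows. Implicit constants may depend on them.

## 3. DISTANCE ESTIMATION BASED ON PAIR SAMPLING

### 3.1. Evaluating One Pair and Its Cost

Given $u$ and $v$, run two breadth-first searches in lockstep, with one query for each search per round. Let $B_r(u)$ and $B_t(v)$ be the largest balls that are completely known. Stop as soon as they intersect. Some shortest path then passes through their intersection, so it can be read off the two search trees.

**THEOREM 3.1.** *Let $G$ be a $d^\beta$-expander with maximum degree at most $d$, where $\beta>0$. For every node $u$ and every $T\ge1$, the search uses more than $4T$ queries for at most an $n/T^{1+\beta}$ fraction of the nodes $v$. For uniform $v\in V$, its expected cost is at most $4(1+1/\beta)\,n^{1/(1+\beta)}$.*

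The reason is that a ball which becomes large early also covers the graph early, leaving little distance for the other search.

### 3.2. Sampling Pairs by UVS and RW

Draw $J$ independent uniform pairs from $\mathbf S$ and evaluate them as above. Let $\hat{\boldsymbol\omega}$ be the empirical distribution of their distances. This is the unbiased UVS estimator of Wang et al. [2014].

**THEOREM 3.2.** *Let $G$ be as in Theorem 3.1 and let $0<\epsilon<1$. For a suitable $J=O(1/\epsilon^2)$, with probability at least $2/3$, $\hat{\boldsymbol\omega}$ is within total variation distance $\epsilon$ of $\boldsymbol\omega$ and its mean is within $\epsilon$ of the average distance. The expected number of queries is $O(n^{1/(1+\beta)}/\epsilon^2)$. The same accuracy and cost are attainable without UVS, by crawling from an arbitrary initial node.*

## 4. LOWER BOUNDS FOR DISTANCE STATISTICS

### 4.1. Main Theorem

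The following statement treats both notions of expansion at once.

**THEOREM 4.1.** *Fix $2/3<\alpha<1$, $2(1-\alpha)\le\beta<\alpha$, and $\eta>0$. Consider graphs that are both $(n,d,d^\alpha)$-graphs and $d^\beta$-expanders.*

*(a) There is $\delta>0$ such that, for every sufficiently large $d$ and infinitely many $n$, solving $\mathrm{Gap}_{1+\delta}$ on these graphs requires at least*
$$n^{\alpha/(\alpha+\beta)-\eta}$$
*queries.*

*(b) Let $c>1$ satisfy $\kappa:=(2c-1)\beta/\alpha<1$. For every sufficiently large $d$ and infinitely many $n$, solving $\mathrm{Gap}_c$ on these graphs requires at least $n^{(1-\kappa)/(1+\kappa)-\eta}$ queries.*

Given any $0<\beta<1$, we may take $\alpha$ arbitrarily close to $1$ in part (a). This matches Theorem 3.2.

**COROLLARY 4.2.** *Fix $0<\beta<1$ and $\eta>0$. There is $\delta>0$ such that the following holds for every sufficiently large $d$ and infinitely many $n$. On $d$-regular $d^\beta$-expanders, at least $n^{1/(1+\beta)-\eta}$ queries are needed to estimate the average distance or the effective diameter within a factor $1+\delta$, or to estimate $\boldsymbol\omega$ within total variation distance $1/3$.*

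### 4.2. The Hard Graphs

We first build a random *skeleton*, which is made regular in the Appendix. It has $k$ groups of $Z$ nodes and three kinds of edges.

- **Slow edges** form a $g$-regular expander $\tilde Q$ on all $kZ$ nodes. It covers a simple $g$-regular graph $Q$ on the groups: two groups are joined by a perfect matching if they are adjacent in $Q$, and there are no other slow edges.
- **Fast edges** form, inside each group, a copy of a $q$-regular graph $\Phi$ of diameter about $\log_q Z$.
- **Links** join different groups. They are the only random edges.

The links depend on an integer $L$ with $kL\le Z/4$ and a distribution $P$ on $\{0,\dots,L\}$. Group $j$ has a *port* $(j,j',a)$ for every other group $j'$ and every index $a\in\{1,\dots,L\}$. Its ports are placed on distinct uniformly random nodes of the group. The *mate* of $(j,j',a)$ is $(j',j,a)$.

For each unordered pair $\{j,j'\}$, draw $m$ from $P$ and declare a uniformly random set of $m$ indices *active*. Each active index gives a link between the nodes holding its two ports. All these choices are independent.

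To see the intent, suppose $g\approx q^\rho$ and $k$ is slightly larger than $Z^\rho$. If every two groups are linked, all distances are at most about $2\log_qZ$. If the links are concentrated on few pairs of groups, most distances are larger by a constant factor.

We realize these cases by two distributions $P$ with the same first $\tau$ moments. An estimator must then locate $\tau+1$ port pairs between the same two groups. This takes nearly $Z$ queries, and $Z$ is about $n^{1/(1+\rho)}$. The moment matching is adapted from the distinct-elements lower bound of Raskhodnikova et al. [2009].

## 5. A LOWER BOUND FOR SHORTEST PATHS

A group in Section 4 has internal degree $q$, so an eigenvalue bound $d^\alpha$ restricts $q$ to about $d^\alpha$. For path finding we avoid this loss. We use a graph in which every step both moves in $Q$ and mixes within the groups, and we add random links. The algorithm may know how these links are distributed, but it must still find one that serves its own pair.

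**THEOREM 5.1.** *Fix $1/2<\alpha<1$ and $\eta>0$. There are $\delta>0$ and arbitrarily large $d$ for which the following holds for infinitely many $n$. Suppose that on every $(n,d,d^\alpha)$-graph, given a uniform pair $[u,v]\in\mathbf S$, an algorithm outputs with probability at least $2/3$ a $u$–$v$ path of length at most $(1+\delta)\,\mathrm{dist}(u,v)$. Then on some such graph it makes at least $n^{1/(3-2\alpha)-\eta}$ expected queries.*

Theorem 3.1 with $\beta=2(1-\alpha)$ gives the matching upper bound $O(n^{1/(3-2\alpha)})$, and it returns an exact shortest path.

## 6. APPLICATIONS

*Spectral expanders.* Table I compares the exponents of $n$ for $(n,d,d^\alpha)$-graphs in the limit of large $d$. The shortest-path column is also an upper bound for the average distance.

Table I. Query exponents under an eigenvalue bound.

| $\alpha$ | Earlier upper bound, $\min\{1,\frac1{4-4\alpha}\}$ | Shortest path (tight), $\frac1{3-2\alpha}$ | Average distance (lower bound), $\frac{\alpha}{2-\alpha}$ |
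|---|---|---|---|
| 0.70 | 0.833 | 0.625 | 0.538 |
| 0.75 | 1 | 0.667 | 0.600 |
| 0.90 | 1 | 0.833 | 0.818 |

*Fast mixing does not make distances cheap.* Fix any approximation factor and any $\eta>0$. Apply Theorem 4.1(b) with $\beta=2(1-\alpha)$ and $\alpha$ close to $1$. It yields regular graphs of constant degree, with $\lambda/d$ as small as we like, on which approximating the average distance within that factor takes $n^{1-\eta}$ queries. On the same graphs an RW produces a nearly uniform node or edge in $O(\log n)$ steps. Fast mixing therefore gives no universal exponent below $1$ for distance statistics.

## 7. RELATED WORK

Wang et al. [2014] study the accuracy of pair sampling as a function of the number of pairs. Chierichetti and Haddadan [2018] bound the number of queries needed to sample a node by crawling. When the whole graph can be read, the sketches of Cohen [1997] approximate the cumulative distance distribution in nearly linear time. Goldreich and Ron [2008] estimate the average distance with distance queries, and show that neighbor queries alone do not give sublinear algorithms on general graphs. Eskenazis et al. [2025] study average distances in typical regular graphs, again with distance queries.

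The closest work is that of Alon et al. [2024]. They analyze bidirectional search on spectral expanders, give RW algorithms for paths that need not be shortest, and prove lower bounds on random graphs. Theorem 3.1 sharpens their analysis of bidirectional search by an elementary argument. Related analyses cover random graph models [Borassi and Natale 2016] and pairs whose search frontiers satisfy growth conditions [Bläsius and Wilhelm 2023]. Basu et al. [2024] find approximate paths in networks with a core–periphery structure.

Haeupler et al. [2025] prove instance optimality results for bidirectional search among algorithms that must be correct on every graph and every pair. Such an argument can alter the graph for the one pair in question. Our bounds apply to algorithms that need to be correct only on expanders, and only for most pairs or for one aggregate number.

Our constructions use the lifts of Bilu and Linial [2006] and the moment method of Raskhodnikova et al. [2009].

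## 8. CONCLUSIONS

For vertex expanders of large constant degree, sampling pairs and evaluating them by bidirectional search has the optimal query exponent among all methods of measuring separation. For spectral expanders of large constant degree, bidirectional search has the optimal exponent for connecting a random pair.

Two questions remain open. We have not closed the gap between $\alpha/(2-\alpha)$ and $1/(3-2\alpha)$ for the average distance under a spectral assumption. We also do not determine the exponents for a fixed small degree.

## Appendix

A *2-lift* of a graph replaces each node by two nodes, and each edge by a perfect matching between the corresponding pairs. Its spectrum consists of the spectrum of the original graph together with *new* eigenvalues.

**LEMMA A.1** [Bilu and Linial 2006]. *There is an absolute constant $c_0\ge1$ such that every $g$-regular graph, $g\ge3$, has a 2-lift whose new eigenvalues have absolute value at most $\lambda_g:=c_0\sqrt{g\log^3g}$.*

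Starting from the complete graph $K_{g+1}$, we obtain a *tower* of simple $g$-regular graphs on $(g+1)2^j$ nodes, $j\ge0$. Each covers its predecessors and has nontrivial eigenvalues at most $\lambda_g$ in absolute value.

**LEMMA A.2** [Bollobás and Fernandez de la Vega 1982]. *For fixed $q\ge3$ and even $Z\to\infty$, there are simple $q$-regular graphs on $Z$ nodes with diameter $(1+o(1))\log_{q-1}Z$.*

The next lemma is a version of the construction of Raskhodnikova et al. [2009].

**LEMMA A.3.** *Let $\tau\ge1$ and $b\ge2$ be integers, and let $L=b^\tau$. There are distributions $P_{\rm near}$ and $P_{\rm far}$ on $\{0,\dots,L\}$ with the same first $\tau$ moments such that $P_{\rm near}(0)=0$, while $P_{\rm far}$ has mean at most $\tau2^\tau$ and all its nonzero values are at least $b$.*

*Proof.* Put $x_0=0$ and $x_j=b^{j-1}$ for $1\le j\le\tau+1$. Let $w_j=\prod_{l\ne j}(x_j-x_l)^{-1}$. The signs of the $w_j$ alternate, and Lagrange interpolation gives $\sum_jw_jx_j^r=0$ for $0\le r\le\tau$.

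Let $P_{\rm near}$ put mass proportional to $|w_j|$ on $x_j$ for odd $j$, and let $P_{\rm far}$ do so for even $j$. The case $r=0$ shows that the two normalizing constants agree. The other cases show that the moments agree.

For even $j\ge2$,
$$P_{\rm far}(x_j)\le\Big|\frac{w_j}{w_0}\Big|=\prod_{l\ge1,\ l\ne j}\frac{x_l}{|x_j-x_l|}\le\frac{2^\tau}{x_j}.$$
Indeed, each of the $\tau$ factors is at most $2$, and the factor with $l=1$ is at most $2/x_j$. There are at most $\tau$ such $j$, which bounds the mean. ∎

**LEMMA A.4.** *Consider two skeletons with the same parameters and the same slow and fast edges, whose distributions $P$ have the same moments up to order $\tau\ge0$. For any algorithm making at most $T\le Z/4$ queries, the total variation distance between its two transcript distributions is at most $k(2LT/Z)^{\tau+1}$.*

*Proof.* Fix the algorithm's coins and strengthen the oracle. A query to a node holding a port now *exposes* that port and its mate: it reveals their names, the location of the mate, and whether their index is active.

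Call a node *seen* if it has been queried or revealed as the location of a mate. At most $2T$ nodes are seen, and querying a seen node reveals nothing new. Given the transcript so far, the unexposed ports of a group are placed uniformly on its unseen nodes, of which there are at least $Z/2$.

Hence a query exposes a new port with conditional probability at most $2kL/Z$. It exposes a new port belonging to a specified pair of groups with conditional probability at most $2L/Z$.

Call a transcript *bad* if it exposes $\tau+1$ indices of one pair of groups. A union bound over the times of these exposures gives
$$\Pr[\text{bad}]\le T^{\tau+1}\cdot\frac{2kL}{Z}\Big(\frac{2L}{Z}\Big)^{\tau}=k\Big(\frac{2LT}{Z}\Big)^{\tau+1}.$$

For one pair of groups, $r$ specified indices are all active with probability
$$\frac{\mathrm E[m(m-1)\cdots(m-r+1)]}{L(L-1)\cdots(L-r+1)}.$$
By inclusion–exclusion, the activity pattern of any $\tau$ or fewer indices has the same distribution in both skeletons.

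The probability of a fixed transcript is the probability of its port placements times the product, over pairs of groups, of the probabilities of its exposed activity patterns. Every transcript that is not bad is therefore equally likely in both skeletons. ∎

**LEMMA A.5.** *Suppose that $g\le q^\rho$ with $0<\rho<1$, that $P$ has mean at most $A$, and that its nonzero values are at least $b$. For every skeleton node $u$ and every integer $\ell\le Z/4$,*
$$\frac{\mathrm E|B_\ell(u)|}{kZ}\le3^{\ell+1}\left[\frac1k\Big(\frac{q^\ell}{Z}\Big)^{\rho}+\frac{A}{b^{1-\rho}}\Big(\frac{q^\ell}{Z^2}\Big)^{\rho}+\frac{4kL^2q^\ell}{Z^3}\right].\tag{1}$$
*If $P(0)=1$, the last two terms may be omitted.*

*Proof.* The *pattern* of a path is its sequence of edge types. There are at most $3^{\ell+1}$ patterns of length at most $\ell$. Fix one with $f$ fast and $s$ slow edges. We bound the expected number of endpoints of simple paths from $u$ with this pattern, using $\min\{x,y\}\le x^{1-\rho}y^\rho$.

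*No link.* There are at most $q^fg^s$ paths. They end in at most $g^s$ groups, since slow edges project to $Q$ and fast edges stay inside a group. The number of endpoints is at most
$$g^s\min\{Z,q^f\}\le Z^{1-\rho}q^{\rho\ell}.$$

*One link.* The part of the path before the link involves no randomness. A fixed node is the end of a link with probability at most $kA/Z$, so the expected number of paths is at most $q^fg^skA/Z$.

A fixed group is linked to at most $k\Pr[m>0]\le kA/b$ groups in expectation. So the paths end in at most $g^skA/b$ groups in expectation. Combining the two bounds, the expected number of endpoints is at most
$$kZA\,g^s\min\Big\{\frac1b,\frac{q^f}{Z^2}\Big\}\le\frac{kZA}{b^{1-\rho}}\Big(\frac{q^\ell}{Z^2}\Big)^\rho.$$

*Two or more links.* Treat every index as active, and count paths step by step. A fast or slow step multiplies the count by at most $q$.

For a link step, fix the preceding part of the path and condition on the ports at the ends of its links. These are at most $2\ell$ nodes. The new link must leave from another node, because the path is simple and each node holds at most one port. That node holds a port with conditional probability at most $kL/(Z-2\ell)\le2kL/Z<1$, and the port determines the next node. The expected number of paths is thus at most $q^\ell(2kL/Z)^2$.

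Dividing by $kZ$ and summing over patterns gives (1). ∎

### A.1. Proof of Theorem 3.1

The search never uses more than $2n$ queries, so assume $T<n$. Let $r$ be the least radius with $|B_r(u)|>T$, and put $t=\lceil\log_dT\rceil$.

Learning $B_r(u)$ takes $|B_{r-1}(u)|\le T$ queries. Learning $B_t(v)$ takes at most $\sum_{j<t}d^j\le2T$ queries. So the search stops within $4T$ queries whenever $v\in B_{r+t}(u)$.

Expansion gives
$$o(B_{r+t}(u))\ge d^{\beta t}\,o(B_r(u))\ge T^{1+\beta}/n.$$
The fraction of nodes outside a set is at most the reciprocal of its odds. This proves the first claim.

With $T_0=n^{1/(1+\beta)}$, the expected cost is at most
$$4\Big(T_0+\int_{T_0}^\infty nT^{-1-\beta}\,dT\Big)=4(1+1/\beta)\,T_0.\qquad∎$$

### A.2. Proof of Theorem 3.2

Put $h=d^\beta$. Let $f$ be an integer function on $V$ that changes by at most $1$ along each edge, and let $a$ be an integer median of $f$. The set $\{f\le a\}$ has odds at least $1$, so $\Pr[f>a+t]\le h^{-t}$ for integers $t\ge0$. The lower tail is bounded in the same way. Hence $\mathrm{Var}f=O(1)$.

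This applies to $\mathrm{dist}(u,v)$ in each argument separately. By the Efron–Stein inequality, the distance between two independent uniform nodes has variance $O(1)$. Conditioning on $u\ne v$ at most doubles this bound.

Let $\mu$ be the average distance. The empirical mean has mean squared error $O(1/J)$. By the Cauchy–Schwarz inequality,
$$\mathrm E\sum_j|\hat\omega_j-\omega_j|\le\sum_j\sqrt{\frac{\omega_j}{J}}\le\frac1{\sqrt J}\Big(\sum_j\omega_j\big(1+(j-\mu)^2\big)\Big)^{1/2}\Big(\sum_j\frac1{1+(j-\mu)^2}\Big)^{1/2}=O(J^{-1/2}).$$
Markov's inequality gives both accuracy claims with probability $0.9$ for some $J=O(1/\epsilon^2)$. Theorem 3.1 gives the cost.

Without UVS, use the RW that moves to each neighbor with probability $1/(2d)$ and otherwise stays in place. Its stationary distribution is uniform. For $|A|\le n/2$, expansion gives $|N[A]|\ge\frac{2h}{h+1}|A|$, so the conductance is at least $\frac{h-1}{2d(h+1)}$.

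A lazy reversible chain with conductance $\phi$ has spectral gap at least $\phi^2/2$ [Sinclair and Jerrum 1989]. Thus $O(\log n)$ steps give a node within total variation distance $n^{-3}$ of uniform. If $J\le n$, the resulting pairs can be coupled with uniform pairs except with probability $O(n^{-2})$. This preserves the accuracy and the expected cost. If $J>n$, crawl the whole graph. ∎

### A.3. Proof of Theorem 4.1

We choose a small $\gamma>0$, then a sufficiently large $d$, and then let $Z\to\infty$ through powers of two. Put $\rho=\beta/\alpha+\gamma$, and require $\rho+5\gamma<1$.

*From the skeleton to a regular graph.* Let $g=\lceil d^\beta\log^4d\rceil$. Let $C$ be the largest even integer with $gC\le d-d^\alpha/4$, and put $q=d-gC-1$. Since $\beta<\alpha$, we have $q=(1/4+o(1))d^\alpha$ as $d\to\infty$. For large $d$ it follows that
$$g\le q^\rho,\qquad q+1\le d^\alpha/2,\qquad(g/\lambda_g)^2\ge16d^\beta.$$
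Take $Q$ and $\tilde Q$ from the tower of Lemma A.1, which lets us prescribe $k$ up to a factor of two. Take $\Phi$ from Lemma A.2.

Replace each skeleton node by a *cloud* of $C$ copies. A slow edge becomes a complete bipartite graph between two clouds. A fast edge or a link becomes the matching that joins copies with equal numbers. If a node has no link, add a fixed perfect matching inside its cloud. The resulting graph $G$ is $d$-regular on $n=CkZ$ nodes.

The graph $G$ is simple unless a link coincides with a slow edge. This has probability at most $kgL/Z$, which is $o(1)$ for the parameters below.

The slow edges of $G$ form an $(n,gC,C\lambda_g)$-graph, so $G$ is a $d^\beta$-expander by Tanner's bound. The other edges form a $(q+1)$-regular graph. Therefore the nontrivial eigenvalues of $G$ have absolute value at most
$$C\lambda_g+q+1\le d^{1-\beta/2}/4+d^\alpha/2\le d^\alpha.$$

A query to $G$ can be answered with one query to the skeleton. A distance in $G$ is at least the corresponding skeleton distance. It exceeds that distance by at most two, since two slow edges suffice to move within a cloud.

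Put $R=2\,\mathrm{diam}(\Phi)+3$. If every two groups are linked, then $G$ has diameter at most $R$.

*Part (a).* Choose
$$\tau=\lfloor1/\gamma\rfloor,\qquad b=\lfloor Z^{\gamma^2}\rfloor,\qquad L=b^\tau\le Z^\gamma,\qquad k=\Theta(Z^{\rho+\gamma}),$$
and use the two distributions of Lemma A.3. Under $P_{\rm near}$ every two groups are linked, so the near case holds.

Put $\sigma=\gamma^2(1-\rho)/2$ and $\ell=\lfloor(2+\sigma)\log_qZ\rfloor$. Under $P_{\rm far}$, the three terms in the bracket of (1) are respectively
$$O(Z^{\rho\sigma-\gamma}),\qquad O(Z^{\rho\sigma-2\sigma}),\qquad O(Z^{\rho+3\gamma+\sigma-1}).$$
Each is $O(Z^{-\sigma})$. For large $d$ we also have $3^\ell\le Z^{\sigma/2}$. The expected fraction of pairs within distance $\ell$ is therefore $O(Z^{-\sigma/2})$. By Markov's inequality, this fraction is at most $1/\log n$ with probability $1-o(1)$.

For large $d$ and $Z$, Lemma A.2 gives $R\le(2+\sigma/4)\log_qZ$. With $\delta=\sigma/4$ we get $(1+\delta)R\le\ell$. So the far case of $\mathrm{Gap}_{1+\delta}$ holds with probability $1-o(1)$.

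For $T=Z^{1-2\gamma}$, the bound in Lemma A.4 is
$$O\big(Z^{\rho+\gamma-\gamma(\tau+1)}\big)=O(Z^{\rho+\gamma-1})=o(1).$$
An algorithm making at most $T$ queries thus succeeds with probability at most $1/2+o(1)$ on the equal mixture of the two cases. An algorithm with expected cost at most $T/100$ can be stopped after $T$ queries, losing at most $1/100$ in success probability. Hence $\Omega(T)$ expected queries are necessary.

Finally, $n=\Theta(Z^{1+\beta/\alpha+2\gamma})$, so
$$T=\Theta\big(n^{(1-2\gamma)/(1+\beta/\alpha+2\gamma)}\big).$$
For small $\gamma$ this exponent exceeds $\alpha/(\alpha+\beta)-\eta$.

*Part (b).* Take $\tau=0$ and $L=1$, with $P_{\rm near}(1)=1$ and $P_{\rm far}(0)=1$. Put $\kappa'=(2c-1+\gamma)\rho+\gamma$, which tends to $\kappa$ as $\gamma\to0$, and require $\kappa'+\gamma<1$. Choose $k=\Theta(Z^{\kappa'})$ and $\ell=\lfloor(2c+\gamma)\log_qZ\rfloor$.

For large $d$ and $Z$ we have $cR\le\ell$ and $3^\ell\le Z^{\gamma/2}$. Under $P_{\rm far}$ only the first term of (1) is present, and it is $O(Z^{-\gamma})$. So the far case of $\mathrm{Gap}_c$ holds with probability $1-o(1)$.

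For $T=Z^{1-\kappa'-\gamma}$, the bound in Lemma A.4 is $O(Z^{-\gamma})$. Since $n=\Theta(Z^{1+\kappa'})$, the claim follows as in part (a). ∎

### A.4. Proof of Theorem 5.1

Put $\beta=2(1-\alpha)\in(0,1)$. Fix $0<\gamma<(1-\beta)/20$, and let $\rho=\beta+\gamma$ and $\delta=\gamma/3$.

*The base graph.* For a large integer $g$, put
$$C=\big\lfloor g^{1/\beta-1}(\log g)^{-4/\beta}\big\rfloor,\qquad D=gC.$$
Then $D^\beta\le g/\log^4g$ and $g=D^{\beta+o(1)}$ as $g\to\infty$. Fix $g$ large enough that
$$g\le D^\rho,\qquad\frac{\lambda_g}{g}\le\frac{D^{-\beta/2}}2,\qquad\frac{\lambda_D}{D}\le D^{-(1-\gamma)/2}\le\frac{D^{-\beta/2}}2,\qquad D^\gamma\ge8.$$
Let $i\to\infty$ through the integers, and put $X=D^i$ and $\ell=\lfloor(2+\gamma)i\rfloor$. Note that $2^\ell\le X^\gamma$.

Take a $g$-regular graph $Q$ from the tower, with $k=\Theta(X^{\rho(2+\gamma)+\gamma})$ nodes. Replace each node by $C$ copies and each edge by a complete bipartite graph. Apply Lemma A.1 repeatedly to this $D$-regular graph, until the group of nodes above each node of $Q$ has size $Z=\Theta(X^{1-\beta})$.

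Call the result $H$. It has $N=kZ$ nodes, where $N=\Omega(X^{1+\beta})$ and $N=O(X^{1+\beta+4\gamma})$.

Let $W$ be the transition matrix of the simple RW on $H$. On functions that are constant on groups, it acts as the RW on $Q$. On their orthogonal complement its norm is at most $\lambda_D/D$. Thus $H$ is an $(N,D,D^\alpha/2)$-graph.

The projection of the indicator $e_u$ of a node onto the functions constant on groups has squared norm $1/Z$. Therefore
$$\|W^ie_u\|_2^2\le\frac1N+\frac{X^{-\beta}}Z+X^{-1+\gamma}=O(X^{-1+\gamma}).$$
Write $B^H_s$ for balls in $H$. The Cauchy–Schwarz inequality and projection to $Q$ give, respectively,
$$|B^H_i(u)|=\Omega(X^{1-\gamma}),\qquad|B^H_s(u)|\le2g^sZ\quad\text{for all }s.\tag{2}$$

*The links.* Add a uniformly random matching of $M=\lceil N^2X^{-2+3\gamma}\rceil$ links. The fraction of linked nodes is
$$p=2M/N=\Theta(NX^{-2+3\gamma})=O(X^{\beta-1+7\gamma}).$$
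With probability $1-O(pD)=1-o(1)$, no link is an edge of $H$.

Make the graph regular as in Section A.3, using clouds of size two and treating all edges of $H$ as slow. This gives a graph $G$ with $n=2N$ nodes and degree $d=2D+1$. Its nontrivial eigenvalues are at most $D^\alpha+1\le d^\alpha$ in absolute value. Distances increase by at most two, and each query is simulated by one query. We may therefore work in $H$ with its links.

We claim that for a uniform pair $u,v$, each of the following holds with probability $1-o(1)$.

*(i) The distance is at most $2i+1$.* This is clear if $B^H_i(u)$ and $B^H_i(v)$ intersect. Otherwise, by (2), they contain disjoint sets of a common size $z=\Theta(X^{1-\gamma})$.

Number the links and orient them at random. Let $Y$ count those directed from the first set to the second. Then
$$\mathrm EY=\frac{Mz^2}{N(N-1)}=\Omega(X^\gamma),\qquad\mathrm E[Y(Y-1)]=\frac{M(M-1)z^2(z-1)^2}{N(N-1)(N-2)(N-3)}\le(1+o(1))(\mathrm EY)^2.$$
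Chebyshev's inequality gives $Y>0$ with probability $1-o(1)$.

*(ii) Every simple $u$–$v$ path of length at most $\ell$ uses exactly one link.* By (2), a path without links exists with probability $O(g^\ell/k)=O(X^{-\gamma})$.

Count paths with at least two links step by step, as in Lemma A.5. An edge of $H$ multiplies the expected count by at most $D$, and a link by at most $2M/(N-2\ell)\le2p<1$. Such a path from $u$ reaches $v$ with probability
$$O(2^\ell D^\ell p^2/N)=O(X^{5\gamma}p)=O(X^{\beta-1+12\gamma})=o(1).$$

*(iii) An algorithm making $T=O(X^{1-7\gamma/(1-\beta)})$ queries exposes no useful link.* Here a link is *useful* if its ends can be named $x,y$ so that $\mathrm{dist}_H(u,x)+\mathrm{dist}_H(y,v)\le\ell$. It is *exposed* when one of its ends is queried.

Call a node seen if it has been queried or is an end of an exposed link. Given the past, the unexposed links form a uniform matching of their size on the unseen nodes. So an unseen node is linked with probability at most $2p$, and its partner is then uniform among at least $N/2$ nodes.

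Suppose the queried node is at $H$-distance $s\le\ell$ from $u$. By (2), the query exposes a new link into $B^H_{\ell-s}(v)$ with conditional probability at most $8pg^{\ell-s}/k$. In any execution, the number of distinct queried nodes at that distance is at most $\min\{T,D^s\}\le T^{1-\rho}D^{\rho s}$.

Sum over $s$, and over the symmetric case with $u$ and $v$ exchanged. The probability of exposing a useful link is at most
$$16(\ell+1)\,T^{1-\rho}\,p\,\frac{D^{\rho\ell}}k=O\big(\ell\,T^{1-\beta}p\,X^{-\gamma}\big)=O(\ell X^{-\gamma})=o(1).$$

*Conclusion.* By (i), a successful output in $G$ has length at most $(1+\delta)(2i+3)\le\ell$ for large $i$. Let the algorithm query all nodes of any output of length at most $\ell$, at an extra cost of $\ell+1$ queries.

The projection of a successful output contains a simple $u$–$v$ path of length at most $\ell$. By (ii), this path contains a useful link, which is now exposed. By (iii), success therefore has probability $o(1)$ within $X^{1-7\gamma/(1-\beta)}$ queries.

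Truncation extends the bound to expected cost, as in Section A.3. Since $n=O(X^{1+\beta+4\gamma})$, the required number of queries is $\Omega(n^\theta)$ with
$$\theta=\frac{1-7\gamma/(1-\beta)}{1+\beta+4\gamma}.$$
As $\gamma\to0$, this tends to $1/(1+\beta)=1/(3-2\alpha)$. ∎

## References

Noga Alon, Allan Grønlund, Søren Fuglede Jørgensen, and Kasper Green Larsen. 2024. Sublinear Time Shortest Path in Expander Graphs. In *Proceedings of MFCS 2024*. arXiv:2307.06113.

Sabyasachi Basu, Nadia Kōshima, Talya Eden, Omri Ben-Eliezer, and C. Seshadhri. 2024. A Sublinear Algorithm for Approximate Shortest Paths in Large Networks. arXiv:2406.08624.

Yonatan Bilu and Nathan Linial. 2006. Lifts, Discrepancy and Nearly Optimal Spectral Gap. *Combinatorica* 26, 5, 495–519.

Thomas Bläsius and Marcus Wilhelm. 2023. Deterministic Performance Guarantees for Bidirectional BFS on Real-World Networks. In *Proceedings of IWOCA 2023*.

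Béla Bollobás and W. Fernandez de la Vega. 1982. The Diameter of Random Regular Graphs. *Combinatorica* 2, 2, 125–134.

Michele Borassi and Emanuele Natale. 2016. KADABRA is an ADaptive Algorithm for Betweenness via Random Approximation. In *Proceedings of ESA 2016*.

Flavio Chierichetti and Shahrzad Haddadan. 2018. On the Complexity of Sampling Vertices Uniformly from a Graph. In *Proceedings of ICALP 2018*.

Edith Cohen. 1997. Size-Estimation Framework with Applications to Transitive Closure and Reachability. *Journal of Computer and System Sciences* 55, 3, 441–453.

Alexandros Eskenazis, Manor Mendel, and Assaf Naor. 2025. An Optimal Algorithm for Average Distance in Typical Regular Graphs. arXiv:2510.18722.

Oded Goldreich and Dana Ron. 2008. Approximating Average Parameters of Graphs. *Random Structures and Algorithms* 32, 4, 473–493.

Bernhard Haeupler, Richard Hladík, Václav Rozhoň, Robert E. Tarjan, and Jakub Tětek. 2025. Bidirectional Dijkstra's Algorithm is Instance-Optimal. In *Proceedings of SOSA 2025*.

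Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. 2009. Strong Lower Bounds for Approximating Distribution Support Size and the Distinct Elements Problem. *SIAM Journal on Computing* 39, 3, 813–842.

Alistair Sinclair and Mark Jerrum. 1989. Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains. *Information and Computation* 82, 1, 93–133.

R. Michael Tanner. 1984. Explicit Concentrators from Generalized N-Gons. *SIAM Journal on Algebraic and Discrete Methods* 5, 3, 287–293.

Pinghui Wang, Junzhou Zhao, John C. S. Lui, Don Towsley, and Xiaohong Guan. 2014. Unbiased Characterization of Node Pairs Over Large Graphs. *ACM Transactions on Knowledge Discovery from Data*.
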